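# Faithful Latent Node Representations of Noise with One Lag Can Be Exponentially Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatially correlated noise in a linear dynamical network can be replaced by latent nodes driven by uncorrelated sources. Such a representation is called faithful if agents that share a latent parent have correlated noise. This article determines the worst-case growth rate of the smallest faithful representation, among rational noise spectra on $n$ agents that have one. For white noise the answer is of order $n^2$. For moving average noise with a single lag, it is shown that $3^{n/3-O(n^{2/3})}$ latent nodes can be necessary, while $n3^{n/3}$ are always enough. The lower bound persists under small perturbations that keep the order and the correlation graph. It also holds for faithful models with independent, vector-valued latent sources acting through nonlinear filters. For polynomial correlations with faithful clusters, the worst-case number of Gaussian sources is $(n/3)\log_2 3+O(n^{2/3})$. The examples lie close to the boundary of the representable spectra, and for a fixed number of lags this is shown to be unavoidable.

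## 1 Introduction

The interaction structure of a multi-agent system often has to be learned from passively recorded time-series. For linear dynamical networks whose noise sources are uncorrelated across the agents, the moral graph can be read from the inverse power spectral density matrix [10]. Latent nodes can be accommodated through a sparse plus low-rank decomposition [14]. In many systems, however, one disturbance reaches several agents, and the noise is spatially correlated.

Veedu and Salapaka [15] treat this case by moving the correlation into added latent nodes, leaving the network among the agents unchanged. They set aside exact cancellations between latent nodes as exceptional. The children of every latent node then form a clique of the noise correlation graph, and we call such a representation *faithful*. Representations with one latent node for each of the $q$ maximal cliques are regarded in [15] as minimal. That work also extends the transformation to noise that depends polynomially on a few hidden sources.

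The size of faithful representations has been studied for static variables. Covering all dependent pairs by latent causes is the edge clique cover problem [9], which never needs more than $\lfloor n^2/4\rfloor$ cliques [5]. The covariance matrices generated by a family of cliques form a convex cone [4], and nonlinear latent causes generate nothing outside this cone [8]. The least number of sparse rank-one terms in a decomposition is studied in [7]. In all these settings the count is $O(n^2)$, by [5] or by Carathéodory's theorem. The number $q$ can be exponential, but the lower bound of $q$ latent nodes stated in [15] does not hold in general (Remark 2). We know of no earlier superpolynomial lower bound that is valid.

This article asks whether the quadratic bound survives in the presence of dynamics. A latent node has the same children at all frequencies, so the cliques needed at different frequencies accumulate. One expects this to matter for noise of very high order. A spectrum with one lag, on the other hand, has only $O(n^2)$ coefficients and traces an ellipse in the space of matrices.

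The main result is that one lag already produces the largest possible exponential rate. There are first-order moving average spectra that have a faithful representation, but none with fewer than $3^{n/3-O(n^{2/3})}$ latent nodes. No graph on $n$ nodes has more than $3^{n/3}$ maximal cliques [12]. Thus the worst-case exponential rate of the maximal clique count in [15] cannot be lowered by any faithful transformation, although $n^2$ cliques suffice at each single frequency.

Next, the bound is extended to faithful nonlinear models, including the polynomial correlations of [15]. Finally, it is shown that for a fixed number of lags, exponential growth occurs only exponentially close to the boundary of the representable spectra.

Two known ideas enter the construction. Repeated folding describes a polygon with exponentially many sides by few linear inequalities [2]; we use its version for the parabola [16, 1]. Linear systems can be encoded by the pairwise marginals of three variables [3]; we give an encoding with a sublinear number of values, which the sharp rate requires.

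Section 2 gives the model, and Section 3 states the bounds. Section 4 constructs the spectrum. Section 5 treats nonlinear correlation, and Section 6 treats spectra away from the boundary. Section 7 concludes. The proofs are in the appendices.

*Notations:* $[n]:=\{1,\dots,n\}$. $\mathcal F$ is the set of real rational functions without poles on the unit circle, and $z=e^{\mathrm i\omega}$ is a point of that circle. For a matrix $\mathbf X$, $\mathbf X^*$ is the conjugate transpose and $\|\mathbf X\|_{\max}$ is the largest modulus of an entry. $\mathbf X$ is supported on $C$ if it vanishes outside $C\times C$. $\mathbb 1[\cdot]$ is the indicator of a statement. The constants $c,c_1,c_2,\dots$ and those implied by $O(\cdot)$ are absolute and positive.

## 2 System model

As in [15], the agents obey a linear dynamic influence model

$$\mathbf x(z)=\mathbf H(z)\mathbf x(z)+\mathbf e(z).\tag{1}$$

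The *spectrum* $\Phi\in\mathcal F^{n\times n}$ of the noise $\mathbf e$ is Hermitian and positive definite on the unit circle. It is MA($p$), a moving average with at most $p$ lags, if it is a linear combination of $z^{-p},\dots,z^p$ with real matrix coefficients. White noise is MA(0). The *correlation graph* $\mathcal G_c$ joins $i\ne j$ when $\Phi_{ij}\not\equiv0$. The number of its maximal cliques of size greater than one is $q$.

The transformation of [15] writes $\mathbf e=\tilde{\mathbf e}_o+\mathbf F\tilde{\mathbf e}_h$, where all components of $\tilde{\mathbf e}_o$ and $\tilde{\mathbf e}_h$ are uncorrelated. It does not involve $\mathbf H$, so it can be described through $\Phi$ alone.

**Definition 1.** A *representation* of $\Phi$ with $L$ latent nodes is an identity

$$\Phi=\mathbf D+\mathbf F\boldsymbol\Lambda\mathbf F^*,\qquad \mathbf F\in\mathcal F^{n\times L},\tag{2}$$

where $\mathbf D$ and $\boldsymbol\Lambda$ are diagonal, with entries in $\mathcal F$ that are nonnegative on the unit circle. The children of latent node $h$ are $Ch(h):=\{i:F_{ih}\not\equiv0\}$. The representation is *faithful* if every $Ch(h)$ is a clique of $\mathcal G_c$. The least $L$ in a faithful representation is $\ell(\Phi)$, with $\ell(\Phi)=\infty$ if there is none.

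**Remark 1.** Faithfulness is essential to what follows. Without it, Cholesky elimination gives a representation with $n$ latent nodes, in which uncorrelated agents may share parents whose effects cancel exactly. For a non-chordal $\mathcal G_c$, a faithful representation need not exist, even for white noise [4].

**Problem 1.** Determine the growth of $\ell_p(n)$, the largest finite value of $\ell(\Phi)$ over the MA($p$) spectra on $n$ agents.

## 3 The Number of Latent Nodes

### 3.1 Relation between latent nodes and cliques

For a family $\mathcal C$ of subsets of $[n]$, let $\mathcal K(\mathcal C)$ be the set of matrices $\mathbf D+\sum_{C\in\mathcal C}\mathbf Q_C$. Here $\mathbf D$ is nonnegative and diagonal, and $\mathbf Q_C$ is Hermitian, positive semidefinite and supported on $C$. This is the complex version of the cone in [4]. It is closed, since the trace of the sum bounds every summand. We write $\mathcal K(\mathcal G)$ when $\mathcal C$ consists of all cliques of a graph $\mathcal G$.

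**Definition 2.** $\nu(\Phi)$ is the least size of a family $\mathcal C$ of cliques of $\mathcal G_c$ such that $\Phi(z)\in\mathcal K(\mathcal C)$ for all $|z|=1$.

Equation (2) shows that $\nu(\Phi)\le\ell(\Phi)$. The next lemma goes in the other direction.

**Lemma 1.** *Let $\mathcal C$ be a family of cliques of $\mathcal G_c$ and let $\delta>0$. If $\Phi(z)-\delta\mathbf I\in\mathcal K(\mathcal C)$ for all $|z|=1$, then $\ell(\Phi)\le n|\mathcal C|+\binom n2$.*

**Proof:** See Appendix A. ∎

The following bounds come from standard arguments and are included for comparison.

**Proposition 2.** *Every spectrum with $\ell(\Phi)<\infty$ satisfies $\ell(\Phi)\le nq\le n3^{n/3}$. For white noise, $\lfloor n^2/4\rfloor\le\ell_0(n)\le n(n+1)/2$.*

**Proof:** See Appendix A. ∎

**Remark 2.** The inequality $L\ge q$ stated in [15] fails in general. On the complete four-partite graph $K_{3,3,3,3}$, give each node a private white source and each edge a white source shared by its two ends. This representation is faithful and has $54$ latent nodes, while $q=81$. An exponential lower bound therefore cannot be obtained by counting maximal cliques.

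### 3.2 The main result

**Theorem 3.** *For every sufficiently large $n$ there is an MA(1) spectrum $\Phi$ on $n$ agents with*

$$3^{\,n/3-cn^{2/3}}\le\nu(\Phi)\le\ell(\Phi)<\infty.\tag{3}$$

*The same inequalities hold for all MA(1) spectra with the same correlation graph and sufficiently close coefficients. Consequently, for every $p\ge1$,*

$$3^{\,n/3-cn^{2/3}}\le\ell_p(n)\le n3^{n/3}.$$

**Proof:** See Appendix F, which uses the construction of Section 4. ∎

**Remark 3.** The filters in (2) may be non-causal and of any order. The examples have positive Lebesgue measure among the MA(1) spectra with their correlation graph, so discarding a null set of parameters does not remove them. The theorem concerns the size of the transformed network. It makes no claim about the identifiability of $\mathbf H$.

## 4 Construction of the Spectrum

Fix $N\ge2$, and put $J:=2N$ and $\theta:=4^{-J}$. An element $w$ of $\{0,1,2\}^N$ is called a *word*. We use $3N$ agents to spell words, and $O(N^{2/3})$ further agents to select the word that is needed at each frequency. The parameter $t\in[-1,1]$ will be $\cos\omega$.

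### 4.1 A linear system that visits every word

The variables are $g_1,\dots,g_J$, $\sigma$, and $u_{k,b}$ for $k\in[N]$, $b\in\{1,2\}$. With $g_0:=0$ and $d_0:=t$, abbreviate

$$d_j:=g_j-g_{j-1},\qquad r_j^{\pm}:=2d_j+2\cdot4^{-j}\mp d_{j-1}\qquad(j\in[J]).$$

Let $\mathcal P(t)$ be the following system, for all $j$, $k$ and $b$:

$$t^2-2g_J-\textstyle\sum_{j=1}^J4^{-j}-\sigma\ge0,\tag{4a}$$
$$\sigma\ge0,\qquad r_j^+\ge0,\qquad r_j^-\ge0,\tag{4b}$$
$$r^-_{2k-1}+\sigma-u_{k,1}\ge0,\qquad r^-_{2k}+\sigma-u_{k,2}\ge0,\tag{4c}$$
$$r^+_{2k-1}+u_{k,1}-\theta\ge0,\qquad r^+_{2k}+u_{k,1}+u_{k,2}-\theta\ge0,\tag{4d}$$
$$u_{k,b}\ge0,\qquad \theta-u_{k,1}-u_{k,2}\ge0.\tag{4e}$$

**Lemma 4.** *For each $t\in[-1,1]$, $\mathcal P(t)$ has a solution with all variables in $[-1,1]$. For each word $w$ there is $t_w\in(-1,1)$ such that every solution of $\mathcal P(t_w)$ has $u_{k,b}=\theta\,\mathbb 1[w_k=b]$ for all $k,b$.*

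**Proof:** See Appendix B. ∎

### 4.2 Transformation to a small graph

The system has $\Theta(N)$ variables, so one agent per variable would spoil the exponent. We store it in the triangles of a graph with far fewer vertices. In a tripartite graph with classes $V_0,V_1,V_2$, a triangle is written $(a,f)$, where $a\in V_1$ and $f$ is its edge between $V_0$ and $V_2$. Given functions $\gamma_e(t)$ on the edges, a *$t$-weighting* is a nonnegative function $\alpha$ on the triangles such that $\sum_{T\supset e}\alpha(T)=\gamma_e(t)$ for every edge $e$.

**Lemma 5.** *There are a tripartite graph with $O(N^{2/3})$ vertices and $O(N)$ edges and triangles, functions $\gamma_e$, and distinct triangles $T_0$ and $T^\pm_{k,b}=(a^\pm_{k,b},f_{k,b})$, with the following properties.*

1. *The sets $A^+:=\{a^+_{k,b}\}$ and $A^-:=\{a^-_{k,b}\}$ are disjoint.*
2. *$\gamma_e(t)-t^2\,\mathbb 1[e\subset T_0]$ is affine in $t$, and $\gamma_e=O(1)$ on $[-1,1]$.*
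3. *A $t$-weighting exists for every $t\in[-1,1]$.*
4. *For every $t$-weighting $\alpha$, some solution of $\mathcal P(t)$ satisfies $\alpha(T^+_{k,b})=u_{k,b}$ and $\alpha(T^-_{k,b})=\theta-u_{k,b}$ for all $k,b$.*

**Proof:** See Appendix C. ∎

Enlarge this graph as follows. Add an isolated triangle $T_\circ$, a vertex $a_*\in V_1$, and two disjoint edges $f^+,f^-$ between new vertices of $V_0$ and $V_2$. Join both ends of $f^\pm$ to every vertex of $A^\pm\cup\{a_*\}$. Call the result $\Gamma$.

The new triangles are $T_\circ$ and the triangles $(a,f^\pm)$ with $a\in A^\pm\cup\{a_*\}$. Give weight $\theta$ to $T_*:=(a_*,f^+)$ and weight $1$ to the other new triangles. On each new edge, let $\gamma_e$ be the resulting sum. A new triangle contains no old edge, and it has an edge that lies in no other triangle. Hence the $t$-weightings of $\Gamma$ are exactly the old ones, extended by these fixed weights.

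For each $(k,b)$, dropping these subscripts, the *hexagon* $\mathcal H_{k,b}$ is the cyclic list of triangles

$$(a^+,f),\ \ (a^+,f^+),\ \ (a_*,f^+),\ \ (a_*,f^-),\ \ (a^-,f^-),\ \ (a^-,f).\tag{5}$$

Its first, third and sixth members are $T^+_{k,b}$, $T_*$ and $T^-_{k,b}$. It covers a set $U_{k,b}$ of nine vertices, each lying in exactly two cyclically consecutive members. No other triangle lies inside $U_{k,b}$. Indeed, the only edges there between $V_0$ and $V_2$ are $f,f^+,f^-$; the vertex $a_*$ is not joined to $f$; and $a^\mp$ is not joined to $f^\pm$.

### 4.3 A parabola of moment matrices

Take as nodes the vertices of $\Gamma$ and the pairs $(k,b)$ with $k\in[N]$, $b\in\{0,1,2\}$. They are divided into $N+3$ *groups*: $V_0$, $V_1$, $V_2$ and the triples $\{k\}\times\{0,1,2\}$.

A *state* is a pair $(T,w)$ of a triangle and a word such that $T\in\mathcal H_{k,w_k}\cup\{T_\circ\}$ whenever $w_k\ne0$. It is identified with the set $T\cup\{(k,w_k):k\in[N]\}$, which has one node in each group. Let $\boldsymbol\xi_S$ be the indicator vector of a state $S$. For a finite nonnegative measure $\mu$ on the states, put

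$$\mathbf M[\mu]:=\sum_S\mu(S)\,\boldsymbol\xi_S\boldsymbol\xi_S^T.$$

Let $S_0$ be the state formed by $T_0$ and the zero word, and let $\boldsymbol\xi_0$ be its indicator vector.

**Lemma 6.** *There are real symmetric matrices $\mathbf R_0,\mathbf R_1$ such that*

$$\mathbf M(t):=\mathbf R_0+t\mathbf R_1+t^2\boldsymbol\xi_0\boldsymbol\xi_0^T\tag{6}$$

*has the following properties.*

1. *For each $t\in[-1,1]$, $\mathbf M(t)=\mathbf M[\mu_t]$ for a measure $\mu_t$ of total mass $O(N)$.*
2. *For each word $w$ and each measure $\mu$, if $\|\mathbf M[\mu]-\mathbf M(t_w)\|_{\max}\le2^{-c_1N}$, then $\mu(T_*,w)>0$.*

**Proof:** See Appendix D. ∎

### 4.4 Reduction to one lag

Substituting $t=\cos\omega$ in (6) would give two lags. One more agent, labelled $0$, removes the second. With $s(z):=(z-z^{-1})/2$, define

$$\Phi_0(z):=\begin{bmatrix}1&-s(z)\,\boldsymbol\xi_0^T\\ s(z)\,\boldsymbol\xi_0&\ \mathbf R_0+\boldsymbol\xi_0\boldsymbol\xi_0^T+\frac{z+z^{-1}}2\mathbf R_1\end{bmatrix}.\tag{7}$$

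Let $\mathcal G$ be the graph of the off-diagonal entries of $\Phi_0$ that are not identically zero.

**Proposition 7.** *$\Phi_0(z)\in\mathcal K(\mathcal G)$ for all $|z|=1$. If $\mathcal C$ is a family of fewer than $3^N$ cliques of $\mathcal G$, then at some $|z|=1$,*

$$\|\mathbf X-\Phi_0(z)\|_{\max}>2^{-c_2N}\quad\text{for all }\mathbf X\in\mathcal K(\mathcal C).$$

**Proof:** See Appendix E. ∎

The spectrum in Theorem 3 is $\Phi_0$ plus a small multiple of the identity.

## 5 Nonlinear and Polynomial Correlation

In [15], nonlinear interactions allow one latent node to replace a cluster of linear ones. The next theorem shows that this does not avoid the lower bound. Its proof adapts the static covariance decomposition of [8] to time-series.

**Theorem 8.** *Let $h_1,\dots,h_L$ and $\tilde e_1,\dots,\tilde e_n$ be mutually independent, strictly stationary processes with values in arbitrary measurable spaces, and let $C_1,\dots,C_L\subseteq[n]$. Suppose each $e_i$ is a measurable, time-invariant function of the trajectories of $\tilde e_i$ and of those $h_l$ with $i\in C_l$. Suppose $\mathbf e$ has zero mean and spectrum $\Phi$, and each $C_l$ is a clique of $\mathcal G_c$. Then $L\ge\nu(\Phi)$.*

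**Proof:** See Appendix G. ∎

Now consider the Gaussian polynomial model of [15]. Let $\mathbf v$ be an IID standard Gaussian process in $\mathbb R^m$, and let $\mathbf y$ list its centred monomials up to some degree. The noise is $\mathbf e=\tilde{\mathbf e}_o+\mathbf F\mathbf y$, where $\mathbf F$ has entries in $\mathcal F$, and $\tilde{\mathbf e}_o$ has a diagonal spectrum and is independent of $\mathbf v$. The monomials fall into at most $2^m$ mutually uncorrelated *clusters*, according to the parities of their exponents. Call the model faithful if the children of each cluster together form a clique of $\mathcal G_c$. Let $m(\Phi)$ be the least $m\ge1$ in a faithful model of $\Phi$, with no restriction on the degree.

**Corollary 9.** *Over the MA(1) spectra on $n$ agents with $\ell(\Phi)<\infty$, the largest value of $m(\Phi)$ is $(n/3)\log_23+O(n^{2/3})$. Over the white spectra with $\ell(\Phi)<\infty$, it is $2\log_2n+O(1)$.*

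**Proof:** See Appendix G. ∎

## 6 Spectra with a Margin

Let $\|\Phi\|$ be the maximum of the spectral norm of $\Phi$ on the unit circle. Say that $\Phi$ has *margin* $\varepsilon\in(0,1]$ if $\Phi(z)-\varepsilon\|\Phi\|\mathbf I\in\mathcal K(\mathcal G_c)$ for all $|z|=1$. This means that private noise of relative power $\varepsilon$ can be removed from every agent, and the rest still decomposes over cliques.

**Theorem 10.** *An MA($p$) spectrum with $p\ge1$ and margin $\varepsilon$ satisfies*

$$\ell(\Phi)=O\big(p\,n^{7/2}\varepsilon^{-1/2}\big).$$

*For large $n$, the spectrum constructed for Theorem 3 has margin $\varepsilon=2^{-c_3n}$ and satisfies $\ell(\Phi)\ge\varepsilon^{-c_4}$.*

**Proof:** See Appendix H. ∎

Thus, for a fixed number of lags, an exponentially small margin is necessary in Theorem 3. Conversely, any upper bound that is polynomial in $n$ must contain a positive power of $1/\varepsilon$.

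## 7 Conclusion

This article studied the size of faithful latent node representations of spatially correlated noise. Among representable spectra, the worst case is quadratic for white noise and $3^{n/3+O(n^{2/3})}$ as soon as one lag is allowed. The latter is the exponential rate of the largest possible number of maximal cliques, and faithful nonlinear models cannot lower it. The size of the lower order term and the best power of $1/\varepsilon$ in Theorem 10 are not determined here.

## Appendix A. Proofs of Lemma 1 and Proposition 2

*Lemma 1.* Put $\eta:=\delta/(2n)$. At each point of a fine grid $0=\omega_0<\dots<\omega_r=\pi$, decompose $\Phi-\delta\mathbf I=\mathbf D+\sum_C\mathbf Q_C$. At $0$ and $\pi$ the left side is real, so we may replace the terms there by their real parts. Interpolate the terms linearly, and extend them to negative $\omega$ by conjugation. The resulting functions are continuous and periodic. Their sum tends uniformly to $\Phi-\delta\mathbf I$ as the grid is refined.

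The square root $\mathbf Q_C^{1/2}$ is continuous, conjugate symmetric in $\omega$ and supported on $C$. Its Fejér means $\mathbf W_C$ are therefore Laurent polynomials with real coefficients, supported on $C$, that converge to it uniformly. The Fejér means $\mathbf D'$ of $\mathbf D$ are nonnegative. We can thus arrange that

$$\Phi=\delta\mathbf I+\mathbf D'+\sum_C\mathbf W_C\mathbf W_C^*+\mathbf E,\qquad\|\mathbf E(z)\|_{\max}\le\eta.$$

Here $\mathbf E\in\mathcal F^{n\times n}$ is Hermitian and vanishes on the non-edges of $\mathcal G_c$.

For each edge $i<j$, take the column $\mathbf f$ with $f_i=\sqrt\eta$, $f_j=E_{ji}/\sqrt\eta$ and zeros elsewhere. Then $\mathbf f\mathbf f^*$ reproduces $E_{ij}$ and $E_{ji}$, and its diagonal entries are at most $\eta$. Subtract these terms and the $\mathbf W_C\mathbf W_C^*$ from $\Phi$. What remains is diagonal, with entries at least $\delta-n\eta>0$. The columns $\mathbf f$ and the nonzero columns of the $\mathbf W_C$ are the latent nodes. ∎

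*Proposition 2.* Take a faithful representation, and absorb latent nodes with at most one child into $\mathbf D$. Assign each other latent node to a maximal clique $C$ containing its children. Let $\mathbf Q_C\in\mathcal F^{n\times n}$ be the total contribution assigned to $C$.

Cholesky elimination over the real rational functions writes $\mathbf Q_C$ as a sum of at most $|C|$ terms $\lambda\mathbf f\mathbf f^*$, with $\lambda\ge0$ and $\mathbf f$ supported on $C$. By moving a scalar factor into $\lambda$, we may take the entries of $\mathbf f$ to be polynomials without a common zero. Then $\lambda\le\operatorname{tr}\mathbf Q_C/\|\mathbf f\|^2$ is bounded on the circle, so $\lambda\in\mathcal F$. Hence $\ell(\Phi)\le nq$, and $q\le3^{n/3}$ by [12].

If $\Phi$ is constant, evaluate a faithful representation at $z=1$. This writes $\Phi$ as a sum of real rank-one positive semidefinite matrices supported on cliques. By Carathéodory's theorem for cones, $n(n+1)/2$ of them suffice. For the lower bound, apply the construction of Remark 2 to the balanced complete bipartite graph. It has $\lfloor n^2/4\rfloor$ edges, and no clique contains two of them. ∎

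## Appendix B. Proof of Lemma 4

*Existence.* Put $x_0:=t$ and $x_j:=|x_{j-1}|-2^{-j}$. By induction $|x_j|\le2^{-j}$. Choose the $g_j$ so that $d_j=2^{-j}x_j$, and put $\sigma:=x_J^2$. Then

$$r_j^\pm=2^{1-j}\big(|x_{j-1}|\mp x_{j-1}\big)\ge0.$$

Summing the identities $x_{j-1}^2=x_j^2+2d_j+4^{-j}$ shows that (4a) holds with equality.

The map $x_{j-1}\mapsto x_J$ is 1-Lipschitz and sends $0$ to $\pm2^{-J}$. Hence $|x_J|\ge2^{-J}-|x_{j-1}|$, and

$$\sigma\ge2^{1-J}|x_J|-4^{-J}\ge\theta-2^{1-J}|x_{j-1}|\ge\theta-r_j^+-r_j^-.$$

So $\phi_j:=\max(0,\theta-r_j^+)$ lies in $[0,\theta]$ and is at most $r_j^-+\sigma$. The choice

$$u_{k,1}:=\phi_{2k-1},\qquad u_{k,2}:=\max(0,\phi_{2k}-\phi_{2k-1})$$

satisfies (4c)–(4e). All variables lie in $[-1,1]$, since $|g_j|\le\sum_{i\ge1}4^{-i}$.

*Forcing a word.* Choose signs $(s_{2k-1},s_{2k})=(-,-)$, $(+,-)$ or $(-,+)$ according as $w_k=0$, $1$ or $2$. Define $x_J:=0$ and, going backwards, $x_{j-1}:=s_j(x_j+2^{-j})$. Then $|x_j|<2^{-j}$ and $x_{j-1}$ has sign $s_j$. So this is the sequence above for $t_w:=x_0$. In the solution built from it, $\sigma=0$, every $r_j^{s_j}$ is zero, and (4a) is an equality.

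Take any solution of $\mathcal P(t_w)$, and put $\Delta_j:=d_j-2^{-j}x_j$, so that $\Delta_0=0$. Subtracting the solution just described gives

$$r_j^{s_j}=2\Delta_j-s_j\Delta_{j-1},\qquad 2\sum_{j=1}^J\Delta_j+\sigma\le0.$$

Define $\lambda_J:=1/2$ and $\lambda_j:=(1+s_{j+1}\lambda_{j+1})/2$. Then $0<\lambda_j<1$ and $\sum_j\Delta_j=\sum_j\lambda_jr_j^{s_j}$. By (4b), it follows that $\sigma=0$ and $r_j^{s_j}=0$ for all $j$.

If $w_k=0$, then (4c) and (4e) give $u_{k,1}=u_{k,2}=0$. If $w_k=1$, then (4d) and (4e) give $u_{k,1}=\theta$ and $u_{k,2}=0$. If $w_k=2$, then (4c) gives $u_{k,1}=0$, and (4d) and (4e) give $u_{k,2}=\theta$. ∎

## Appendix C. Proof of Lemma 5

The variables of $\mathcal P(t)$ have integer coefficients. Repeating variables as needed, write each left side as a constant term plus between one and eight terms $\pm y$, with $y$ a variable. There are $O(N)$ terms in all. The constant terms are $O(1)$ and affine in $t$, apart from the $t^2$ in (4a).

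*Step 1: a torus for each variable.* Suppose $y$ occurs in $o$ terms. Take the graph on $\mathbb Z_{6(o+1)}\times\mathbb Z_6$ in which $v$ is adjacent to $v\pm(1,0)$, $v\pm(0,1)$ and $v\pm(1,1)$. Put $(i,j)$ in the class $V_{(i+j)\bmod3}$. The triangles of this graph are

$$\{v,\ v+(1,0),\ v+(1,1)\}\ \text{(sign }+),\qquad\{v,\ v+(0,1),\ v+(1,1)\}\ \text{(sign }-).$$

Each edge lies in one triangle of each sign.

To the $l$-th occurrence of $y$, assign the triangle at $v=(6l,0)$ that has the sign of the occurrence. Call these triangles *ports* and the others *ordinary*. Distinct ports are at distance at least five. For $y=u_{k,b}$, let $T^\pm_{k,b}$ be the two triangles at $v=(0,0)$. They are ordinary and share their edge between $V_0$ and $V_2$.

*Step 2: gluing.* For each inequality, identify its ports, class by class, into one triangle, called its *junction*. Let $T_0$ be the junction of (4a). The resulting graph $\Gamma_0$ has $O(N)$ vertices and degrees at most $48$.

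Gluing creates no further triangles. Adjacent junction vertices belong to the same junction, so a triangle of junction vertices is a junction. Consider a triangle with a non-junction vertex $v$, and lift its two edges at $v$ to edges $vv'$ and $vv''$ of a torus.

- If $v'$ and $v''$ are both port vertices, they lie in the same port and are adjacent.
- Otherwise, say $v''$ is not a port vertex. The third edge lifts to an edge from $v''$ to a vertex that has the same image as $v'$ and is within distance three of it. That vertex is $v'$.

In both cases the triangle comes from a torus. Moreover, no vertex is adjacent to two ports, so every non-junction edge has a unique lift. Such an edge therefore lies in exactly two triangles, which are ordinary and have opposite signs. A junction edge lies in its junction and, for each port glued there, in one ordinary triangle whose sign is opposite to that port's.

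*Step 3: weights.* Given real values of the variables, weight the triangles as follows.

- A junction receives the left side of its inequality.
- An ordinary triangle $T$ of sign $\pm$ in the torus of $y$ receives $\kappa_T\pm y$. Here $\kappa_T=0$ for $T^+_{k,b}$, $\kappa_T=\theta$ for $T^-_{k,b}$, and $\kappa_T=1$ otherwise.

By Step 2, the variables cancel in the sum over the triangles containing any edge $e$. Let $\gamma_e(t)$ be this sum. Property 2 follows. The solution in Lemma 4 gives nonnegative weights, which is property 3.

Conversely, let $\alpha$ be a $t$-weighting. Subtract from it the weights obtained by setting all variables to zero. The difference has zero edge sums, so it changes sign across each non-junction edge. The ordinary triangles of a torus are connected across such edges, because a walk through a port can be rerouted around the ring of twelve triangles touching it. Hence on each torus the difference is $\pm y$ on the ordinary triangles of sign $\pm$, for a single number $y$. The sum at a junction edge then shows that $\alpha$ gives the junction the left side of its inequality, evaluated at these numbers. Since $\alpha\ge0$, they solve $\mathcal P(t)$. This is property 4.

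*Step 4: compression.* Divide the vertices of $\Gamma_0$ into five parts: $V_0$, $V_2$, $A^+$, $A^-$ and the rest of $V_1$. Give each part its own set of $K$ labels. Label every vertex independently and uniformly from the set of its part, and merge vertices with equal labels. The image is tripartite, has at most $5K$ vertices, and has property 1. There are two kinds of bad events:

- two distinct edges have the same image;
- three edges, one for each pair of classes, do not form a triangle, but their images do.

Suppose the edges of a bad event form $d$ connected components, where $1\le d\le3$. The event requires equal labels on $d$ disjoint pairs of distinct vertices, so its probability is at most $K^{-d}$. Degrees are bounded, so a given vertex is involved in $O(N^{d-1})$ such events. The total probability of the bad events involving a given vertex is thus

$$O\big(K^{-1}+NK^{-2}+N^2K^{-3}\big).$$

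This is at most $1/24$ for a suitable $K=O(N^{2/3})$.

We use the following form of the Lovász local lemma [11]. Suppose each of finitely many events has probability at most $1/8$, and is mutually independent of all the others except a set of total probability at most $1/4$. Then with positive probability none occurs. Each bad event depends on at most six labels, so the lemma applies.

When no bad event occurs, merging is a bijection on edges and on triangles, and it preserves their incidences. Properties 2–4 therefore pass to the image. ∎

## Appendix D. Proof of Lemma 6

Throughout, $b,b'\in\{1,2\}$.

*Part 1.* Take a $t$-weighting $\alpha$ of $\Gamma$, with the numbers $u_{k,b}$ from Lemma 5. Let $\alpha^{k,b}$ take the values $u_{k,b}$ and $\theta-u_{k,b}$ alternately along (5), starting with $u_{k,b}$, and let it vanish on other triangles. Its sum at each vertex of $U_{k,b}$ is $\theta$, and its total is $3\theta$.

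We have $\alpha^{k,1}+\alpha^{k,2}\le\alpha$. On $T^\pm_{k,b}$ this is an equality, on $T_*$ it is (4e), and on the other new triangles it follows from $2\theta\le1$.

For each $T\ne T_\circ$ with $\alpha(T)>0$, spread the mass $\alpha(T)$ over the states $(T,w)$ by choosing the letters independently, with $w_k=b$ having probability $\alpha^{k,b}(T)/\alpha(T)$. Then place mass on the states $(T_\circ,w)$ in three rounds.

1. For all $k<l$ and $b,b'$, use the word whose only nonzero letters are $w_k=b$ and $w_l=b'$ to raise the total mass of $\{w_k=b,\ w_l=b'\}$ to exactly $3\theta$.
2. The mass of $\{T=T_\circ,\ w_k=b\}$ is now at most $6(N-1)\theta$. Raise it to exactly $6N\theta$, using the word whose only nonzero letter is $w_k=b$.
3. The mass on $T_\circ$ is now at most $12N^2\theta\le1$. Raise it to $1$, using the zero word.

The resulting measure $\mu_t$ has triangle marginal $\alpha$, so its mass is $O(N)$. Outside the rows and columns of the nodes $(k,0)$, the entries of $\mathbf M[\mu_t]$ are as follows.

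| Pair of nodes | Entry |
|---|---|
| ends of an edge $e$ of $\Gamma$ | $\gamma_e(t)$ |
| vertex $v$ of $\Gamma$ with itself | $\frac12\sum_{e\ni v}\gamma_e(t)$ |
| $(k,b)$ and a vertex of $U_{k,b}$ | $\theta$ |
| $(k,b)$ and a vertex of $T_\circ$ | $6N\theta$ |
| $(k,b)$ and $(l,b')$, $k\ne l$ | $3\theta$ |
| $(k,b)$ with itself | $(6N+3)\theta$ |
| all other pairs | $0$ |

By property 2 of Lemma 5, this submatrix has the form (6). Every state vector satisfies

$$\xi_{(k,0)}=\sum_{v\in V_1}\xi_v-\xi_{(k,1)}-\xi_{(k,2)}.$$

So one fixed linear map recovers every $\boldsymbol\xi_S$, including $\boldsymbol\xi_0$, from its other coordinates. Applying this map on both sides of the submatrix shows that all of $\mathbf M[\mu_t]$ has the form (6).

*Part 2.* Consider unknowns $\alpha(T)$ for the triangles of $\Gamma$, and $\alpha^{k,b}(T)$ for $T\in\mathcal H_{k,b}$. Impose the linear conditions

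$$\alpha\text{ is a }t_w\text{-weighting},\qquad0\le\alpha^{k,b}(T)\le\alpha(T),\qquad\sum_{T\ni v}\alpha^{k,b}(T)=\theta\quad(v\in U_{k,b}).\tag{8}$$

Part 1 gives a solution. In any solution, the vertex sums force $\alpha^{k,b}$ to alternate between two values $u'$ and $\theta-u'$ along (5). By Lemma 5, the upper bounds at $T^+_{k,b}$ and $T^-_{k,b}$ read $u'\le u_{k,b}$ and $\theta-u'\le\theta-u_{k,b}$. Hence $u'=u_{k,b}$. By Lemma 4, every solution of (8) satisfies

$$\alpha(T_*)=\theta,\qquad\alpha^{k,b}(T_*)=\theta\,\mathbb 1[w_k=b].\tag{9}$$

We use Hoffman's error bound [6] in the form of [13, Theorem 10.5]. Let $\mathbf A$ have $d$ columns, and let $\beta$ bound the entries of the inverses of its nonsingular submatrices. If $\mathbf A\mathbf x\le\mathbf b$ is solvable, then every solution of $\mathbf A\mathbf x\le\mathbf b'$ is within $d\beta\|\mathbf b-\mathbf b'\|_\infty$, in the maximum norm, of a solution of $\mathbf A\mathbf x\le\mathbf b$.

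Write (8) in this form. Its matrix has entries in $\{0,\pm1\}$, of which $O(N)$ are nonzero. A minor is at most the product of the $\ell_1$-norms of its rows, hence at most $2^{O(N)}$. By Cramer's rule, we may take $\beta=2^{O(N)}$.

Now let $\|\mathbf M[\mu]-\mathbf M(t_w)\|_{\max}\le\eta$. Let $\alpha(T)$ be the $\mu$-mass of the states with triangle $T$, and $\alpha^{k,b}(T)$ the mass of those whose $k$-th letter is also $b$. The edge and vertex sums in (8) are entries of $\mathbf M[\mu]$. So these numbers satisfy (8) with right sides changed by at most $\eta$. They therefore satisfy (9) up to an error $\eta'=2^{O(N)}\eta$.

For each $k$, the states with triangle $T_*$ and $k$-th letter different from $w_k$ then have mass at most $2\eta'$. Hence

$$\mu(T_*,w)\ge\theta-(2N+1)\eta'.$$

Since $\theta=16^{-N}$, this is positive for $\eta=2^{-c_1N}$ with $c_1$ large enough. ∎

## Appendix E. Proof of Proposition 7

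Put $t=\cos\omega$ and $\boldsymbol\psi:=[1;\ \mathrm i\sin\omega\,\boldsymbol\xi_0]$. Then

$$\Phi_0(z)=\boldsymbol\psi\boldsymbol\psi^*+\begin{bmatrix}0&\mathbf 0\\\mathbf 0&\mathbf M(t)\end{bmatrix}.\tag{10}$$

The lower right block of $\Phi_0$ is $\mathbf M[\mu_t]+\sin^2\!\omega\,\boldsymbol\xi_0\boldsymbol\xi_0^T$, a sum of entrywise nonnegative matrices. No cancellation occurs in it. Hence $\{0\}\cup S_0$ is a clique of $\mathcal G$, as is every state with positive mass under some $\mu_t$. The first assertion follows from (10).

*Cliques of $\mathcal G$.* The neighbours of node $0$ are the nodes of $S_0$. Every other edge lies in a state. So a clique has at most one node in each group.

A clique that avoids node $0$ and meets every group is a state. Indeed, its three vertices in $\Gamma$ form a triangle $T$. If it contains $(k,b)$ with $b\ne0$, then $T\subseteq U_{k,b}\cup T_\circ$, so $T\in\mathcal H_{k,b}\cup\{T_\circ\}$.

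A clique contains $\{(k,w_k):k\in[N]\}$ for at most one word $w$. As $|\mathcal C|<3^N$, there is a word $w$ for which no member of $\mathcal C$ contains this set. Choose $\omega$ with $\cos\omega=t_w$. Suppose that some $\mathbf X\in\mathcal K(\mathcal C)$ has $\|\mathbf X-\Phi_0(z)\|_{\max}\le\eta\le1/2$.

*Removing node 0.* In a decomposition of $\mathbf X$, let $\mathbf Q$ be the sum of the $(0,0)$ entry of the diagonal term and all $\mathbf Q_C$ with $0\in C$. It is supported on $\{0\}\cup S_0$, and its column $0$ equals the column $\mathbf x_0$ of $\mathbf X$. The Schur complement $\mathbf Q-\mathbf x_0\mathbf x_0^*/X_{00}$ is positive semidefinite and supported on $S_0$.

Let $\mathbf Y$ be $\mathbf X-\mathbf x_0\mathbf x_0^*/X_{00}$ with row and column $0$ deleted. The vector $\mathbf x_0$ is entrywise within $\eta$ of $\boldsymbol\psi$, so (10) gives

$$\|\mathbf Y-\mathbf M(t_w)\|_{\max}=O(\eta),\qquad\mathbf Y=\sum_r\mathbf v_r\mathbf v_r^*.$$

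Here each $\mathbf v_r$ is supported on a single node, on $S_0$, or on a member of $\mathcal C$.

*Rounding to states.* For a group $G$, let $\mathbf 1_G$ be its indicator vector. Put $v_r(G):=\mathbf 1_G^T\mathbf v_r$, which is the only possibly nonzero entry of $\mathbf v_r$ in $G$. Define

$$\rho_r^2:=\sum_G|v_r(G)-v_r(V_1)|^2.$$

Every state vector is orthogonal to $\mathbf 1_G-\mathbf 1_{V_1}$, so this vector lies in the kernel of $\mathbf M(t_w)$. There are $O(N)$ nodes, and therefore

$$\sum_r\rho_r^2=\sum_G(\mathbf 1_G-\mathbf 1_{V_1})^T\mathbf Y(\mathbf 1_G-\mathbf 1_{V_1})=O(N^3\eta).$$

If the support of $\mathbf v_r$ meets every group, it is a state $S_r$. Put $\mathbf v'_r:=v_r(V_1)\boldsymbol\xi_{S_r}$, so that $\|\mathbf v_r-\mathbf v'_r\|=\rho_r$. Otherwise put $\mathbf v'_r:=\mathbf 0$. In that case some $v_r(G)$ vanishes, so all entries of $\mathbf v_r$ have modulus at most $2\rho_r$. Altogether,

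$$\sum_r\|\mathbf v_r-\mathbf v'_r\|^2=O(N^4\eta),\qquad\sum_r\|\mathbf v_r\|^2=\operatorname{tr}\mathbf Y=O(N^2).$$

Now $\sum_r\mathbf v'_r\mathbf v_r'^*=\mathbf M[\mu]$, where $\mu$ puts mass $|v_r(V_1)|^2$ on each $S_r$. By the Cauchy–Schwarz inequality,

$$\|\mathbf M[\mu]-\mathbf M(t_w)\|_{\max}=O(N^4\sqrt\eta).$$

For $\eta=2^{-c_2N}$ with $c_2$ large enough, Lemma 6 shows that some $S_r$ equals $(T_*,w)$. This state is not a single node, differs from $S_0$, and lies in no member of $\mathcal C$. This is a contradiction. ∎

## Appendix F. Proof of Theorem 3

The matrix $\Phi_0$ has $3N+O(N^{2/3})$ rows. For large $n$, we can therefore choose $N\ge n/3-cn^{2/3}$ so that it has at most $n$ rows. Pad it with zero rows and columns to size $n$. Proposition 7 remains true, as one sees by restricting to the original nodes. Put

$$\delta:=\tfrac12\,2^{-c_2N},\qquad\Phi:=\Phi_0+\delta\mathbf I.$$

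This is a positive definite MA(1) spectrum with correlation graph $\mathcal G$.

Let $\Phi'=\Phi+\mathbf E$ be any MA(1) spectrum with correlation graph $\mathcal G$ and $\|\mathbf E(z)\|_{\max}\le\delta/(2n)$ on the circle. The case $\mathbf E=\mathbf 0$ is included. Since $\|\Phi'-\Phi_0\|_{\max}\le2\delta$, Proposition 7 gives $\nu(\Phi')\ge3^N$.

A Hermitian matrix with $X_{ii}\ge\sum_{j\ne i}|X_{ij}|$ is the sum of a nonnegative diagonal matrix and the positive semidefinite blocks

$$\begin{bmatrix}|X_{ij}|&X_{ij}\\X_{ji}&|X_{ij}|\end{bmatrix}\quad\text{on the pairs }\{i,j\}.\tag{11}$$

This applies to $(\delta/2)\mathbf I+\mathbf E(z)$. Hence $\Phi'(z)-(\delta/2)\mathbf I\in\mathcal K(\mathcal G)$ for all $z$, and Lemma 1 gives $\ell(\Phi')<\infty$. This proves (3) and its stability. The bounds on $\ell_p(n)$ follow with Proposition 2. ∎

## Appendix G. Proofs of Theorem 8 and Corollary 9

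*Theorem 8.* Put $h_{L+i}:=\tilde e_i$ and $C_{L+i}:=\{i\}$. For $l\in[L+n]$ and each time $\tau$, define

$$\mathbf e^{(l)}(\tau):=\mathbb E[\mathbf e(\tau)\mid h_1,\dots,h_l]-\mathbb E[\mathbf e(\tau)\mid h_1,\dots,h_{l-1}],$$

conditioning on whole trajectories. Then $\mathbf e=\sum_l\mathbf e^{(l)}$.

By independence, each conditional expectation integrates out the remaining sources. Hence $e_i^{(l)}=0$ for $i\notin C_l$. The laws of the sources are shift invariant, so each $\mathbf e^{(l)}$ is stationary. For $l<l'$, conditioning on $h_1,\dots,h_{l'-1}$ shows that $\mathbf e^{(l)}(\tau)$ and $\mathbf e^{(l')}(\tau')$ are uncorrelated for all $\tau,\tau'$.

The spectral measures of the $\mathbf e^{(l)}$ thus add up to that of $\mathbf e$. They are positive semidefinite, so each has a density, which is supported on $C_l$. Therefore $\Phi(z)\in\mathcal K(\{C_1,\dots,C_L\})$ for almost every $z$. Since $\Phi$ is continuous and the cone is closed, this holds for every $z$. ∎

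*Corollary 9.* In a faithful polynomial model, each cluster contributes a positive semidefinite term supported on a clique. Hence $2^{m(\Phi)}\ge\nu(\Phi)$.

Conversely, suppose $m\ge1$ and $2^m\ge\ell(\Phi)$. Choose one nonconstant monomial from each of $\ell(\Phi)$ different clusters. After centring and scaling, these are uncorrelated white processes of unit variance. Pass them through scalar spectral factors of the entries of $\boldsymbol\Lambda$, and then through the matrix $\mathbf F$ of a minimal faithful representation. This gives a faithful polynomial model of $\Phi$.

Both claims now follow from Theorem 3 and Proposition 2, since the white example in Appendix A has $\nu\ge\lfloor n^2/4\rfloor$. ∎

## Appendix H. Proof of Theorem 10

Normalize $\|\Phi\|=1$. By Bernstein's inequality, the second derivative in $\omega$ of each entry has modulus at most $p^2$. Take $r:=\lceil\pi p\sqrt{n/\varepsilon}\,\rceil$ equally spaced frequencies. Linear interpolation between them has an error $\mathbf E$ that vanishes on the non-edges of $\mathcal G_c$ and satisfies

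$$\|\mathbf E\|_{\max}\le\frac{p^2}8\Big(\frac{2\pi}r\Big)^2\le\frac\varepsilon{2n}.$$

The Hermitian matrices form a real space of dimension $n^2$. By Carathéodory's theorem, $\Phi-\varepsilon\mathbf I$ decomposes over at most $n^2$ cliques at each sampled frequency. Let $\mathcal C$ consist of all these cliques and all edges of $\mathcal G_c$, so that $|\mathcal C|\le n^2(r+1)$.

The interpolant of $\Phi-\varepsilon\mathbf I$ lies in $\mathcal K(\mathcal C)$ by convexity. So does $(\varepsilon/2)\mathbf I+\mathbf E$, by (11). Their sum is $\Phi-(\varepsilon/2)\mathbf I$, and Lemma 1 gives the upper bound.

The spectrum of Appendix F satisfies $\Phi(z)-\delta\mathbf I\in\mathcal K(\mathcal G)$ with $\delta=2^{-O(n)}$. Its entries are $O(n)$, so $\|\Phi\|=O(n^2)$. It therefore has margin $\varepsilon=2^{-c_3n}$ for some $c_3$. For large $n$, (3) gives $\ell(\Phi)\ge2^{n/2}=\varepsilon^{-1/(2c_3)}$. ∎
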